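\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}

\title{Optimal Sample Complexity of Policy Gradient\\
for Log-Growth Control of Scalar and Vector Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In log-growth control one learns a feedback gain that minimizes the top Lyapunov exponent $J$ of a linear system with multiplicative noise. For scalar systems with an unknown $C^s$ noise density, $s\ge2$, Pan, Shen, Zhang, Chen and Guan reached accuracy $\eta$ with $\tilde O(\eta^{-(2s+1)/(2s)})$ samples. They conjectured a matching lower bound, and the rate $\tilde O(\eta^{-(2s+d)/(2s)})$ in dimension $d$. We prove that the scalar minimax complexity is $\Theta(\eta^{-(2s+1)/(2s)})$, with no logarithmic factor, for every real $s>1$. We then show that the exponent does not grow with the dimension. For coupled vector systems, $O(\eta^{-(2s+1)/(2s)}\log^2(1/\eta))$ samples suffice near a non-degenerate optimum at which the top exponent is simple and $J$ is $C^{s+1}$. The closed-loop matrices may be singular. For integer $s$, the smoothness of $J$ follows from a $C^s$ density when the noise excites every direction. The algorithm estimates no density: it replays the observed noise at nearby gains. Its variance is governed by the complex zeros of a random polynomial, and the smoothness of $J$ on the real axis bounds the expected number of these zeros. We also prove that a smooth log-concave density forces the scalar optimum to be unique and non-degenerate.
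\end{abstract}

\section{Introduction}

\subsection{The problem and the main obstacle}

Let $B_1,B_2,\dots$ be i.i.d.\ random vectors in $\R^m$ with unknown density $\rho$. A gain $K\in\R^p$ determines the closed loop
\begin{equation}\label{eq:loop}
X_t=M(B_t,K)X_{t-1},\qquad M(b,K)=M_0(K)+\sum_{i=1}^m b_iM_i(K),
\end{equation}
where $X_t\in\R^d$ and the maps $M_i:\R^p\to\R^{d\times d}$ are known and affine. The main example is the plant
\begin{equation}\label{eq:plant}
X_t=AX_{t-1}+\sum_{i=1}^m B_t^{(i)}U_t^{(i)},\qquad U_t^{(i)}=K_{(i)}X_{t-1},
\end{equation}
which has $m$ noisy actuation channels. By the \emph{scalar model} we mean the case $d=m=p=1$ and $M(b,K)=1+bK$, with $\rho$ supported in $[b_-,b_+]\subset(0,\infty)$. This is the actuation channel of Ranade and Sahai \cite{RS}, normalized as in \cite{Pan}.

\paragraph{The cost.}
With $\|\cdot\|$ the Frobenius norm, put
\[
P_T(K)=M(B_T,K)\cdots M(B_1,K),\qquad u_T(K)=\log\|P_T(K)\|,\qquad \bar u_T(K)=\E u_T(K).
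\]
The log-growth cost is the top Lyapunov exponent
\begin{equation}\label{eq:cost}
J(K)=\lim_{T\to\infty}\frac{\bar u_T(K)}T=\inf_{T\ge1}\frac{\bar u_T(K)}T .
\end{equation}
In the scalar model, $J(K)=\E\log|1+BK|$.

\paragraph{The observations.}
A \emph{sample} is one draw from $\rho$. In the scalar model, each transition with nonzero input reveals a sample. In \eqref{eq:plant}, so does each transition with linearly independent inputs. If the channels are independent, a sample can always be assembled from $m$ transitions that use one channel each. We want a gain $\hat K$ with $\E[J(\hat K)-J^*]\le\eta$, where $J^*$ is the optimal cost, from as few samples as possible.

The obstacle is visible in the scalar model. At the optimum the pole $-1/K$ of the sample gradient $B/(1+BK)$ lies in the support of $\rho$, and the sample gradient is not integrable. This is the \emph{cusp obstruction} of \cite{Pan}. The remedy proposed there reflects each sample through the pole, with weights taken from a density estimate. For a coupled system there is no explicit pole to reflect through, because $J$ depends on arbitrarily long non-commuting products. Moreover, estimating a multivariate density introduces an exponent that grows with the dimension.

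\subsection{Earlier work and what it leaves open}

Policy gradient for quadratic costs was analyzed by Fazel et al.\ \cite{Fazel} and, under multiplicative noise, by Gravell, Mohajerin Esfahani and Summers \cite{Gravell}. For the log-growth cost, the only sample-complexity result we know of is that of Pan, Shen, Zhang, Chen and Guan \cite{Pan}. Their Theorem~5.2 treats the scalar model with an unknown positive $C^s$ density, for integer $s\ge2$. It reaches a non-degenerate local minimum with $\tilde O(\eta^{-(2s+1)/(2s)})$ samples.

Their Section~7 raises three questions. Is there a matching lower bound? Does log-concavity of $b\rho(b)$ imply non-degeneracy? What is the rate for vector systems? For the diagonal case of the last question they conjecture $\tilde O(\eta^{-(2s+d)/(2s)})$, and they leave the non-diagonal case open.

\paragraph{Finite differences.}
Our gradient estimator uses the higher-order kernels of Polyak and Tsybakov \cite{PT}; see also \cite{BP}. With independent noise in each evaluation, these kernels need order $\eta^{-(s+1)/s}$ evaluations of a strongly convex $C^{s+1}$ cost, which is slower than the rate sought here. Using the same noise in both evaluations is the classical method of common random numbers \cite{GY}. The passage from bias and variance bounds to convergence rates is also classical \cite{LY,Dai}. What has to be proved here is the variance bound, for a sample cost that is unbounded and involves an ever longer horizon.

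\paragraph{Products of random matrices.}
The link between Lyapunov exponents and zeros of polynomials goes back to the Thouless formula and its subharmonic treatment by Craig and Simon \cite{CS}. We use the avalanche principle and the two-scale approximation of the exponent, both due to Goldstein and Schlag \cite{GS1}, who combined them with zero counting in \cite{GS2}. Duarte and Klein \cite{DK} extended the avalanche principle to singular matrices. Large deviations for singular random matrices are proved in \cite{DG} under quasi-irreducibility. We prove the versions of these tools that we need.

\subsection{Contributions}

Write $\gamma=(2s+1)/(2s)$. The results are as follows; see also Table~\ref{tab}.

\emph{(i) The exact scalar rate.} Policy gradient needs $O(\eta^{-\gamma})$ samples for every real $s>1$, and $\rho$ has to be smooth only near the pole (Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:scalar}). No learner does better, even on an arbitrarily small $C^s$ ball of densities (Theorem~\ref{thm:lower}).

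\emph{(ii) The same exponent in every dimension.} For the coupled system \eqref{eq:loop}, $O(\eta^{-\gamma}\log^2(1/\eta))$ samples suffice under the assumptions of Section~\ref{sec:ass} (Theorem~\ref{thm:main}(b)). Neither invertibility nor irreducibility is assumed. For diagonal systems the logarithm is absent (Corollary~\ref{cor:diag}).

\emph{(iii) Global optimality.} The same rates hold for a well-separated global minimum, with no initial guess (Corollary~\ref{cor:global}). In the scalar model, convexity of $1/(b\rho(b))$ implies that the minimum is unique and non-degenerate (Theorem~\ref{thm:shape}). This condition is weaker than log-concavity of $b\rho(b)$.

The upper bounds rest on one observation. Along a line of gains, $\|P_T\|^2$ is a polynomial, and a finite difference of its logarithm is large only when complex zeros are close. The Poisson integral of $u_T$ dominates the number of close zeros, and its expectation is controlled by $J$ on the real line. Thus the smoothness of $J$ bounds the variance as well as the bias.

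\begin{table}[ht]
\centering\small
\caption{Samples needed for accuracy $\eta$ when $\rho$ is unknown. Here $\gamma=(2s+1)/(2s)$ and the optimum is non-degenerate.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Pan et al.\ \cite{Pan} & This paper\\ \midrule
Scalar, upper bound & $\tilde O(\eta^{-\gamma})$, integer $s\ge2$ & $O(\eta^{-\gamma})$, real $s>1$\\
Scalar, lower bound & conjectured & $\Omega(\eta^{-\gamma})$\\
Diagonal, dimension $d$ & $\tilde O(\eta^{-(2s+d)/(2s)})$ conjectured & $O((d/\eta)^{\gamma})$\\
Coupled, $J\in C^{s+1}$, simple top exponent & open & $O(\eta^{-\gamma}\log^2(1/\eta))$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization and notation}

Section~\ref{sec:form} states the assumptions and relates them to the density. Section~\ref{sec:horizon} approximates $J$ by finite products. Section~\ref{sec:finite} bounds the bias and second moment of the gradient estimator. Section~\ref{sec:rates} proves the upper and lower bounds, and Section~\ref{sec:concl} lists the limitations. The appendices prove two regularity propositions.

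We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, $\|\cdot\|_{L^k}$ for norms of random variables, and $e$ for a coordinate vector of $\R^p$. For non-integer $s$, $C^s$ is the H\"older class. The positive constants $c,C$ may change from line to line. They may depend on the system, including its dimensions, and on the data in the assumptions. They never depend on $\eta$, the horizon, the bandwidth or the current gain.

\section{Problem formulation and the geometry of the cost}\label{sec:form}

\subsection{Standing assumptions}\label{sec:ass}

Fix a real number $s\ge1$ and put $q=\lfloor s\rfloor+1$. Let $\cN\subset\R^p$ be compact and convex, and let $\cN^+$ be its closed $r_0$-neighborhood for some $r_0\in(0,1]$.

\begin{assumption}[noise]\label{as:noise}
The density $\rho$ is bounded and has compact support.
\end{assumption}

\begin{assumption}[regularity]\label{as:reg}
There is a constant $L$ with the following properties.

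(a) $J$ is finite and differentiable near $\cN^+$, and $\nabla J$ is $L$-Lipschitz on $\cN^+$.

(b) For all $K\in\cN$, all $e$ and all $0<h\le r_0$, the function $t\mapsto J(K+te)$ is within $Lh^{s+1}$, uniformly on $[-h,h]$, of a polynomial of degree at most $q$.
\end{assumption}

\begin{assumption}[non-degeneracy]\label{as:nd}
There are $K^*\in\cN$ and $\mu>0$ such that $\nabla J(K^*)=0$ and $\langle\nabla J(K),K-K^*\rangle\ge\mu|K-K^*|^2$ on $\cN$. We put $J^*=J(K^*)$.
\end{assumption}

\begin{assumption}[simple top exponent; only for $d\ge2$]\label{as:gap}
The sum of the two largest Lyapunov exponents,
\[
\Lambda(K)=\lim_{T\to\infty}T^{-1}\,\E\log(\sigma_1\sigma_2)(P_T(K))\in[-\infty,\infty),
\]
satisfies $\Lambda<2J$ on $\cN^+$.
\end{assumption}

Assumption~\ref{as:noise} is in force throughout. Integrating Assumption~\ref{as:nd} along a segment gives $J(K)-J^*\ge\frac\mu2|K-K^*|^2$ on $\cN$.

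The product $\sigma_1\sigma_2$ is the operator norm of the exterior square, so it is submultiplicative. Hence $\Lambda$ is the infimum over $T$ and $R$ of the continuous functions $T^{-1}\E\max\{\log(\sigma_1\sigma_2)(P_T),-R\}$, and it is upper semicontinuous. Consequently Assumptions~\ref{as:reg}--\ref{as:gap} hold on a small ball around any local minimizer $K^*$ such that $J$ is $C^{s+1}$ near $K^*$, $\nabla^2J(K^*)\succ0$ and $\Lambda(K^*)<2J(K^*)$.

\subsection{From the density to the cost}

The next proposition shows that the hypotheses of \cite[Thm.~5.2]{Pan} imply ours. Assumption~\ref{as:reg} is phrased through polynomial approximation so that this holds for integer $s$ too.

\begin{proposition}[scalar regularity]\label{prop:scalar}
In the scalar model, let $s>1$, and let $I\subset(b_-,b_+)$ be a compact interval whose interior contains $-1/K$ for all $K\in\cN^+$. If $\rho|_I\in C^s$, then $J$ is $C^2$ near $\cN^+$,
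\begin{equation}\label{eq:pv}
J'(K)=\mathrm{PV}\!\int\frac{b\rho(b)}{1+bK}\,db,
\end{equation}
and Assumption~\ref{as:reg} holds. Both $L$ and $\|J\|_{C^2(\cN^+)}$ are at most $C(\|\rho\|_\infty+\|\rho\|_{C^s(I)})$, with $C$ independent of $\rho$. These bounds also hold for $\int\rho(b)\log|1+bK|\,db$ when $\rho$ is signed.
\end{proposition}

\begin{proposition}[vector regularity]\label{prop:vector}
Let $d\ge2$ and $\rho\in C^s(\R^m)$, with $s\ge1$ an integer. Suppose that $\Lambda(K_0)<2J(K_0)$, and that $M_1(K_0)x,\dots,M_m(K_0)x$ span $\R^d$ for every $x\ne0$. Then $J$ is $C^{s+1}$ near $K_0$.
\end{proposition}

The proofs are in Appendices~\ref{app:scalar} and~\ref{app:vector}.

\begin{remark}[a smooth density alone is not enough]\label{rem:DH}
Let $M(b,K)=\left(\begin{smallmatrix}1&K\\ bK&b\end{smallmatrix}\right)$. Suppose that $\rho$ is $C^1$ with compact support in $(0,\infty)$, that $\E\log B<0$, and that $\E B>1$. Then $J(K)\sim C|K|^{2\alpha}$ as $K\to0$ for some $\alpha\in(0,1)$ \cite[Thm.~1.1]{GGG}. So for $d\ge2$, regularity of $J$ requires some hypothesis beyond regularity of $\rho$.
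\end{remark}

\subsection{Uniqueness and non-degeneracy of the scalar optimum}

\begin{theorem}[a shape condition]\label{thm:shape}
In the scalar model, let $\rho\in C^s([b_-,b_+])$ with $s>1$. Suppose that on $(b_-,b_+)$ the density is positive and $1/(b\rho(b))$ is convex. Then $J$ has a unique minimizer $K^*$ on $\R$, and with $x_*=-1/K^*$,
\[
J''(K^*)\ge\frac{4x_*^4\,\rho(x_*)}{b_+-b_-}>0 .
\]
Assumptions~\ref{as:reg} and~\ref{as:nd} hold, for small $r_0$, on every compact interval $\cN\subset(-1/b_-,-1/b_+)$ that contains $K^*$. The convexity hypothesis holds whenever $\rho$ or $b\rho(b)$ is log-concave.
\end{theorem}

\begin{proof}
Put $g(b)=b\rho(b)$, $w=1/g$ and $x=-1/K\in(b_-,b_+)$. By \eqref{eq:pv}, $J'(K)=x\,\mathrm{PV}\!\int g(b)/(x-b)\,db$. Adding and subtracting $g(x)$ in the numerator gives
\[
J'(K)=x\,g(x)H(x),\qquad
H(x)=\log\frac{x-b_-}{b_+-x}+\int_{b_-}^{b_+}g(b)\,\frac{w(b)-w(x)}{b-x}\,db .
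\]
The divided difference of the convex function $w$ is nondecreasing in $x$, and hence so is the integral. Thus the $C^1$ function $H$ increases from $-\infty$ to $+\infty$, with
\[
H'(x)\ge\frac1{x-b_-}+\frac1{b_+-x}\ge\frac4{b_+-b_-}.
\]
Let $x_*$ be its zero and $K^*=-1/x_*$. Since $dx/dK=x^2$, we get $J''(K^*)=x_*^3g(x_*)H'(x_*)$, which gives the stated bound.

On $(-1/b_-,-1/b_+)$ the ratio $J'(K)/(K-K^*)$ therefore extends to a positive continuous function. This gives Assumption~\ref{as:nd}, and Proposition~\ref{prop:scalar} gives Assumption~\ref{as:reg}. For each $b\in[b_-,b_+]$, the function $|1+bK|$ decreases on $K\le-1/b_-$ and increases on $K\ge-1/b_+$. Since $J$ is continuous (Appendix~\ref{app:scalar}), $K^*$ is its unique global minimizer.

Finally, if $\rho$ is log-concave then so is $g$, and if $g$ is log-concave then $w=e^{-\log g}$ is convex.
\end{proof}

\section{Finite-horizon approximation of the cost}\label{sec:horizon}

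For $d=1$ we have $J=\bar u_1$. For $d\ge2$ we show that $u_T$ is close to a sum of terms with short memory.

\subsection{Large deviations}

\begin{lemma}[concentration]\label{lem:conc}
If $J(K)>-\infty$, then $\operatorname{Var}u_T(K)\le CT$ and $\|u_T(K)-\bar u_T(K)\|_{L^4}\le CT$. For each $\varepsilon>0$ there is $c>0$ such that
\[
\Pr\{u_T(K)<T(J(K)-\varepsilon)\}\le e^{-cT}.
\]
The constants do not depend on $K$.
\end{lemma}

\begin{proof}
Let $Q$ be a closed ball containing the support of $\rho$. Let $F$ be an affine matrix-valued function on $\R^m$ with $F_*=\max_Q\|F\|>0$. We claim that
\begin{equation}\label{eq:small}
\Pr\{\|F(B)\|\le tF_*\}\le Ct\qquad(t>0),
\end{equation}
with $C$ depending only on $\rho$. Pairing $F$ with a suitable matrix of unit norm gives a real affine function $f$ with $|f|\le\|F\|$ and $\max_Qf=F_*$. If $f\ge F_*/2$ on $Q$, the claim is immediate. Otherwise $|\nabla f|\ge F_*/(2\operatorname{diam}Q)$, so $\{|f|\le tF_*\}$ is a slab of width at most $4t\operatorname{diam}Q$. The claim follows because $\rho$ is bounded.

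By \eqref{eq:cost}, $u_T$ is integrable, so $P_T\ne0$ almost surely. Let $u^{(t)}$ be the maximum of $u_T$ over $B_t\in Q$ with the other samples fixed, and put $Z_t=u^{(t)}-u_T\ge0$. The matrix $P_T$ is affine in $B_t$, so \eqref{eq:small} gives $\E[e^{Z_t/2}\mid B_j,\ j\ne t]\le C$.

Let $\mathcal F_t=\sigma(B_1,\dots,B_t)$. Since $u^{(t)}$ does not depend on $B_t$, the Doob martingale of $u_T$ has increments
\[
\delta_t=\E[Z_t\mid\mathcal F_{t-1}]-\E[Z_t\mid\mathcal F_t].
\]
By Jensen's inequality, $\E[e^{|\delta_t|/2}\mid\mathcal F_{t-1}]\le C$. This gives the two moment bounds. It also gives $\E[e^{\theta\delta_t}\mid\mathcal F_{t-1}]\le e^{C\theta^2}$ for $|\theta|\le1/4$. Chernoff's bound and $\bar u_T\ge TJ$ finish the proof.
\end{proof}

\begin{lemma}[uniform deviations]\label{lem:ldt}
Let $d\ge2$. Under Assumptions~\ref{as:reg} and~\ref{as:gap} there is $\varepsilon>0$ such that, for each $K\in\cN^+$, with probability at least $1-Ce^{-cT}$,
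\[
|u_T(K)-TJ(K)|\le\varepsilon T,\qquad \log(\sigma_1\sigma_2)(P_T(K))\le T(2J(K)-20\varepsilon).
\]
\end{lemma}

\begin{proof}
By semicontinuity and compactness, we can choose $\varepsilon$ with $\Lambda<2J-20\varepsilon$ on $\cN^+$. Lemma~\ref{lem:conc} gives the lower bound on $u_T$. The two upper bounds have the form $\phi_T(K)\le Tf(K)$, where $\phi_T\le CT$ is subadditive, $f$ is continuous, and $\lim_T\E\phi_T/T<f$.

Given $K_0\in\cN^+$, choose $T_0$ and $R$ with $\E\max\{\phi_{T_0}(K_0),-R\}<T_0f(K_0)$. By dominated convergence, this inequality holds with a fixed margin on a neighborhood of $K_0$. By subadditivity, $\phi_T$ is at most $CT_0$ plus a sum of $\lfloor T/T_0\rfloor$ independent copies of the bounded variable $\max\{\phi_{T_0},-R\}$. Hoeffding's inequality gives the claim on that neighborhood, and finitely many such neighborhoods cover $\cN^+$.
\end{proof}

\subsection{The block representation}

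Let $T=k\ell$ with $k\ge2$. Write $P_T=G_k\cdots G_1$, where $G_i$ is the product over the $i$th block of $\ell$ samples, and define
\begin{equation}\label{eq:block}
\tilde u_T=\sum_{i=1}^{k-1}\log\|G_{i+1}G_i\|-\sum_{i=2}^{k-1}\log\|G_i\| .
\end{equation}
The following is a mean-square form of the avalanche principle \cite{GS1,DK}.

\begin{lemma}[block representation]\label{lem:block}
Under the hypotheses of Lemma~\ref{lem:ldt},
\[
\|u_T(K)-\tilde u_T(K)\|_{L^2}\le CT^2e^{-c\ell}\qquad(K\in\cN^+).
\]
For a suitable constant $C_0$, the same bound holds if each logarithm in \eqref{eq:block} is clipped to $[-C_0\ell,C_0\ell]$.
\end{lemma}

\begin{proof}
On $\cN^+$ we have $|\bar u_T|\le CT$. So Lemma~\ref{lem:conc} gives $\|u_T-\tilde u_T\|_{L^4}\le CT$, with or without clipping. Put $\vartheta=C_1e^{-10\varepsilon\ell}$, with $C_1$ fixed below. If $\ell$ is below a fixed constant, or if $k\vartheta>1/4$, the bound $CT$ already proves the lemma. Assume otherwise.

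Let $\mathcal E$ be the event that the conclusions of Lemma~\ref{lem:ldt} hold for every $G_i$ and every $G_{i+1}G_i$. Then $\Pr(\mathcal E^c)\le Cke^{-c\ell}$, so $\mathcal E^c$ contributes at most $CT(ke^{-c\ell})^{1/4}$ to the $L^2$ norm. On $\mathcal E$, clipping has no effect if $C_0$ is large.

Work on $\mathcal E$. By the singular value decomposition, $G_i=\tau_i(v_iw_i^\top+E_i)$, where $\tau_i=\sigma_1(G_i)$, the vectors $v_i,w_i$ have unit length, and $\|E_i\|\le Ce^{-18\varepsilon\ell}$. Also $\|G_{i+1}G_i\|\ge e^{-4\varepsilon\ell}\tau_{i+1}\tau_i$. Hence $a_i=|w_{i+1}^\top v_i|$ lies in $[\frac12e^{-4\varepsilon\ell},1]$. Choose $C_1$ so that these bounds give $\|E_i\|\le\vartheta\min_ja_j^2$.

Expand the product of the matrices $v_iw_i^\top+E_i$. The term with no $E_i$ has norm $\prod_ia_i$. A term containing $j$ of the $E_i$ lacks at most $2j$ of the factors $a_i$, so its norm is at most $\vartheta^j\prod_ia_i$. Since $(1+\vartheta)^k-1\le2k\vartheta\le1/2$,
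\[
u_T=\sum_{i=1}^k\log\tau_i+\sum_{i=1}^{k-1}\log a_i+O(k\vartheta).
\]
The same expansion applies to each $G_i$ and each $G_{i+1}G_i$, with error $O(\vartheta)$. Substituting in \eqref{eq:block} gives $|u_T-\tilde u_T|\le Ck\vartheta$ on $\mathcal E$.
\end{proof}

Put $\Delta_T=\sup_{\cN^+}(\bar u_T-TJ)\ge0$. For $d=1$ we have $\Delta_T=0$.

\begin{corollary}[two-scale approximation]\label{cor:two}
Under the same hypotheses, if $T$ is a power of two, then
\[
\sup_{\cN^+}\Bigl|\frac{\bar u_{2T}-\bar u_T}T-J\Bigr|\le Ce^{-cT},\qquad \Delta_T\le C .
\]
\end{corollary}

\begin{proof}
Put $j_T=(\bar u_{2T}-\bar u_T)/T$, which tends to $J$. Lemma~\ref{lem:block} with $k=4$ gives
\[
2\ell\,|j_{2\ell}-j_\ell|=|\bar u_{4\ell}-3\bar u_{2\ell}+2\bar u_\ell|\le C\ell^2e^{-c\ell}.
\]
Summing over $\ell=T,2T,4T,\dots$ proves the first bound. When $T$ is doubled, $\bar u_T-TJ$ changes by $T(j_T-J)$. These changes are summable over powers of two, which proves the second bound.
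\end{proof}

\section{Finite-sample analysis}\label{sec:finite}

In this section Assumptions~\ref{as:reg} and~\ref{as:gap} hold, $K\in\cN$, and $0<h\le r_0$.

\subsection{The replay estimator and its bias}

Following \cite{PT}, let $\kappa=\sum_{j=0}^q\phi_j'(0)\phi_j$, where $\phi_j$ are the orthonormal Legendre polynomials on $[-1,1]$. Then $\kappa$ is odd, and
\begin{equation}\label{eq:kernel}
\int_{-1}^1\kappa(r)f(r)\,dr=f'(0)\quad\text{for every polynomial $f$ of degree at most $q$.}
\end{equation}

\begin{definition}[replay estimator]\label{def:est}
If $d=1$, draw one sample and put $\hat J=u_1$. If $d\ge2$, let $h=1/T$ with $T$ a large power of two, draw $2T$ samples, and put $\hat J=(u_{2T}-u_T)/T$. Draw $r$ uniformly from $[0,1]$, independently of the samples. The estimator $\psi(K)\in\R^p$ has coordinates
\[
\psi_e(K)=\frac{\kappa(r)}h\bigl[\hat J(K+hre)-\hat J(K-hre)\bigr].
\]
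All $2p$ values of $\hat J$ are computed from the same samples.
\end{definition}

\begin{proposition}[bias]\label{prop:bias}
$|\E\psi(K)-\nabla J(K)|\le Ch^s$.
\end{proposition}

\begin{proof}
Put $g_h=h^{-1}\int_{-1}^1\kappa(r)J(K+hre)\,dr$. Since $\kappa$ is odd, $\E\psi_e=g_h$ when $d=1$. When $d\ge2$, Corollary~\ref{cor:two} gives $|\E\psi_e-g_h|\le CTe^{-cT}\le Ch^s$.

Let $f$ be the polynomial of Assumption~\ref{as:reg}(b) on $[-h,h]$. By \eqref{eq:kernel}, both $g_h$ and $g_{h/2}$ are within $Ch^s$ of $f'(0)$, so $|g_h-g_{h/2}|\le Ch^s$. By differentiability and \eqref{eq:kernel}, $g_h\to\partial_eJ(K)$ as $h\to0$. Summing over $h,h/2,h/4,\dots$ gives $|g_h-\partial_eJ(K)|\le Ch^s$.
\end{proof}

\subsection{Counting zeros}

Fix $K$, $e$ and a horizon $T$. For real $t$, the function $\|P_T(K+te)\|^2$ is a polynomial in $t$ of degree at most $2T$. Almost surely it does not vanish at $t=0$. Let $z_j$ be its complex zeros, listed with multiplicity, so that
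\begin{equation}\label{eq:factor}
u_T(K+te)-u_T(K)=\tfrac12\sum_j\log|1-t/z_j| .
\end{equation}
Let $\nu_T(y)$ be the number of $j$ with $|z_j|\le y$.

\begin{lemma}[few zeros near a smooth point]\label{lem:zeros}
$\E\nu_T(y)\le C(\Delta_T+Ty)$ for all $y>0$.
\end{lemma}

\begin{proof}
Let $\omega_y(t)=y/(\pi(t^2+y^2))$ be the Poisson kernel. For every $z\in\mathbb C$, Poisson's formula gives
\[
\int_\R\omega_y(t)\log|t-z|\,dt=\tfrac12\log\bigl((\operatorname{Re}z)^2+(|\operatorname{Im}z|+y)^2\bigr)\ge\tfrac12\log(|z|^2+y^2).
\]
With \eqref{eq:factor}, this yields
\begin{equation}\label{eq:poisson}
\int_\R\omega_y(t)\bigl[u_T(K+te)-u_T(K)\bigr]dt\ge\frac14\sum_j\log\Bigl(1+\frac{y^2}{|z_j|^2}\Bigr)\ge\frac{\log2}4\,\nu_T(y).
\end{equation}
We have the deterministic bound $u_T(K+te)\le CT(1+\log(1+|t|))$, so Tonelli's theorem allows us to take expectations inside the integral. Since $\bar u_T(K)\ge TJ(K)$, Assumption~\ref{as:reg}(a) gives
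\[
\bar u_T(K+te)-\bar u_T(K)\le
\begin{cases}
\Delta_T+Tt\,\partial_eJ(K)+\tfrac12LTt^2,&|t|\le r_0,\\
CT(1+\log(1+|t|)),&|t|>r_0.
\end{cases}
\]
The term linear in $t$ integrates to zero because $\omega_y$ is even. Since $\omega_y(t)\le y/(\pi t^2)$, the quadratic term and the region $|t|>r_0$ each contribute at most $CTy$.
\end{proof}

Now put
\[
D_T(r)=u_T(K+hre)-u_T(K-hre),\qquad W_T=\sum_j\min\{1,h/|z_j|\}.
\]

\begin{lemma}[zeros control differences]\label{lem:diff}
Almost surely, $\bigl(\int_0^1D_T(r)^2dr\bigr)^{1/2}\le CW_T$.
\end{lemma}

\begin{proof}
By \eqref{eq:factor}, $D_T(r)=\frac12\sum_j\log|(\zeta_j-r)/(\zeta_j+r)|$ with $\zeta_j=z_j/h$. If $|\zeta_j|\ge2$, the $j$th term is at most $C/|\zeta_j|$ in absolute value. If $|\zeta_j|<2$, its norm in $L^2[0,1]$ is at most an absolute constant, because the logarithm is locally square integrable. Apply the triangle inequality.
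\end{proof}

\subsection{The second moment}

For $d\ge2$, the two lemmas above bound only the first moment of $D_T$. The block representation and the following fourth-moment argument turn this into a bound on the second moment.

\begin{lemma}[comparison of moments]\label{lem:mom}
Let $\xi_1,\dots,\xi_k$ be independent, and let $Z=\sum_{i<k}f_i(\xi_i,\xi_{i+1})$ with $|f_i|\le a$. Then $\|Z\|_{L^2}\le51\|Z\|_{L^1}+a$.
\end{lemma}

\begin{proof}
Write $Y=Z-\E Z=\sum_i\delta_i$ in terms of Doob martingale increments. Each $\delta_i$ depends only on $(\xi_{i-1},\xi_i)$, and $|\delta_i|\le4a$. Put $v^2=\E Y^2=\sum_i\E\delta_i^2$. The increments of even index are independent and centered, so the fourth moment of their sum is at most $3v^4+16a^2v^2$. The same holds for those of odd index.

If $v>a$, it follows that $\|Y\|_{L^4}\le2\cdot19^{1/4}v\le5v$. H\"older's inequality $v\le\|Y\|_{L^1}^{1/3}\|Y\|_{L^4}^{2/3}$ then gives $v\le25\|Y\|_{L^1}\le50\|Z\|_{L^1}$. In either case the claim follows from $\|Z\|_{L^2}\le\|Z\|_{L^1}+v$.
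\end{proof}

\begin{theorem}[second moment of the replay estimator]\label{thm:var}
\[
\E|\psi(K)|^2\le\begin{cases}C/h,&d=1,\\ C\log^2(1/h),&d\ge2.\end{cases}
\]
\end{theorem}

The first estimator uses one sample and the second uses $2/h$. Per sample, the two bounds therefore differ only by the logarithmic factor.

\begin{proof}
\emph{The case $d=1$.} Here $T=1$ and there are at most two zeros, so
\[
W_1^2\le2\sum_j\min\{1,h^2/|z_j|^2\}=4h^2\int_h^\infty\nu_1(y)\,y^{-3}dy .
\]
Since $\Delta_1=0$, Lemma~\ref{lem:zeros} gives $\E W_1^2\le Ch$. By Lemma~\ref{lem:diff}, $\E\psi_e^2\le Ch^{-2}\E W_1^2\le C/h$.

\emph{The case $d\ge2$.} Since $Th=1$, we have $\psi_e=\kappa(r)(D_{2T}(r)-D_T(r))$. Let $S\in\{T,2T\}$. Lemma~\ref{lem:zeros}, Corollary~\ref{cor:two} and the bound $\nu_S\le2S$ give
\[
\E W_S=h\int_h^\infty\E\nu_S(y)\,y^{-2}dy\le Ch\int_h^1(1+Sy)\,y^{-2}dy+2Sh\le C\log T .
\]
By Minkowski's inequality and Lemma~\ref{lem:diff},
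\begin{equation}\label{eq:first}
\int_0^1\|D_S(r)\|_{L^1}^2\,dr\le C(\E W_S)^2\le C\log^2T .
\end{equation}

Choose a power of two $\ell\le C\log T$ for which the error in Lemma~\ref{lem:block} at horizon $S$ is at most $1$. For large $T$, the ratio $S/\ell$ is an integer and is at least $2$. Fix $r$, and define $\tilde D_S(r)$ like $D_S(r)$, with the clipped $\tilde u_S$ in place of $u_S$. Then $\|D_S(r)-\tilde D_S(r)\|_{L^2}\le2$. Lemma~\ref{lem:mom} applies to $\tilde D_S(r)$, with $\xi_i$ the $i$th block of samples and $a=4C_0\ell$. Hence
\[
\|D_S(r)\|_{L^2}\le C\bigl(\|D_S(r)\|_{L^1}+\log T\bigr).
\]
Square this, integrate over $r$, and use \eqref{eq:first}.
\end{proof}

\section{Sample complexity}\label{sec:rates}

\subsection{The algorithm and its rate}

\begin{algo}[policy gradient with replay]\label{alg}
Given $h$, $N$ and $K^{(0)}\in\cN$, compute
\[
K^{(n+1)}=\Pi_\cN\bigl[K^{(n)}-\alpha_n\psi(K^{(n)})\bigr],\qquad \alpha_n=\frac2{\mu(n+2)},\qquad 0\le n<N .
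\]
Here $\Pi_\cN$ is the Euclidean projection, and each step uses fresh samples and a fresh $r$. Return $\hat K=K^{(N)}$.
\end{algo}

Each sample enters $2p$ matrix products and can then be discarded.

\begin{theorem}[sample complexity]\label{thm:main}
Let Assumptions~\ref{as:noise}--\ref{as:gap} hold. For all small $\eta>0$, there are $h\asymp\eta^{1/(2s)}$ and $N$ for which Algorithm~\ref{alg} achieves $\E[J(\hat K)-J^*]\le\eta$ from any $K^{(0)}\in\cN$. The total number of samples is at most

(a) $C\eta^{-(2s+1)/(2s)}$ if $d=1$;

(b) $C\eta^{-(2s+1)/(2s)}\log^2(1/\eta)$ if $d\ge2$.

\noindent In (a), the constants depend on $\rho$ only through $L$, $\mu$, a bound on its support, and a lower bound for $J$ on $\cN$.
\end{theorem}

\begin{proof}
\emph{Step 1: one iteration.} Let $\beta=Ch^s$ be the bound of Proposition~\ref{prop:bias}, and let $V$ be the bound of Theorem~\ref{thm:var}. Put $a_n=\E|K^{(n)}-K^*|^2$. The projection does not increase the distance to $K^*$. Assumption~\ref{as:nd} and the inequality $2\beta x\le\mu x^2+\beta^2/\mu$ therefore give
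\[
a_{n+1}\le(1-\alpha_n\mu)a_n+\alpha_n\beta^2/\mu+\alpha_n^2V .
\]

\emph{Step 2: summation.} Multiplying by $(n+1)(n+2)$ gives
\[
(n+1)(n+2)a_{n+1}\le n(n+1)a_n+\frac{2(n+1)\beta^2+4V}{\mu^2}.
\]
Sum over $n<N$. Since $\nabla J(K^*)=0$ and $\nabla J$ is Lipschitz,
\[
\E[J(\hat K)-J^*]\le\frac L2a_N\le\frac L{2\mu^2}\Bigl(\beta^2+\frac{4V}{N+1}\Bigr).
\]

\emph{Step 3: the budget.} Choose $h\asymp\eta^{1/(2s)}$, with $1/h$ a power of two, so that $L\beta^2/\mu^2\le\eta$. Take $N=\lceil4LV/(\mu^2\eta)\rceil$. The error is then at most $\eta$. If $d=1$, the algorithm uses $N\le C/(h\eta)$ samples. If $d\ge2$, it uses $2N/h\le C\log^2(1/h)/(h\eta)$ samples.

For $d=1$, the density entered the proofs of Proposition~\ref{prop:bias} and Lemma~\ref{lem:zeros} only through the quantities listed.
\end{proof}

\subsection{The global optimum and diagonal systems}

The preliminary phase in \cite{Pan} assumes that a smoothed cost is strictly convex on the set of initial gains. A search over a fixed grid needs no convexity.

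\begin{corollary}[global optimum]\label{cor:global}
Let $\cK\subset\R^p$ be a compact box. Suppose that the assumptions hold with $\cN=\{K\in\cK:|K-K^*|\le2\delta\}$. Suppose also that, for some $\Gamma>0$, we have $J(K)\ge J^*+\Gamma$ whenever $K\in\cK$ and $|K-K^*|>\delta$. Then $\E[J(\hat K)-\min_\cK J]\le\eta$ can be achieved within the sample bounds of Theorem~\ref{thm:main}, without knowing the location of $\cN$.
\end{corollary}

\begin{proof}
Fix a finite grid in $\cK$ that comes within $\min\{\delta,\sqrt{\Gamma/L}\}$ of every point of $\cK$. Some grid point has cost at most $J^*+\Gamma/2$. Draw $n_0=\lceil1/\eta\rceil$ samples, and let $K^{(0)}$ minimize $u_{n_0}$ over the grid. At each grid point, $u_{n_0}/n_0$ has mean tending to $J$ and, by Lemma~\ref{lem:conc}, variance $O(\eta)$. By Chebyshev's inequality, $|K^{(0)}-K^*|\le\delta$ except with probability $O(\eta)$.

Run Algorithm~\ref{alg} on fresh samples, projecting onto $\{K\in\cK:|K-K^{(0)}|\le\delta\}$ and skipping any undefined update. If $|K^{(0)}-K^*|\le\delta$, this set is a convex subset of $\cN$ containing $K^*$, so Theorem~\ref{thm:main} applies. The exceptional event contributes $O(\eta)$, because $J$ is bounded on $\cK$. Finally, rescale $\eta$ by a constant.
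\end{proof}

In the scalar model, $J$ is continuous and $\cK=[-1/b_-,-1/b_+]$ contains all its minimizers. So $\Gamma$ exists whenever the global minimizer is unique.

\begin{corollary}[diagonal systems]\label{cor:diag}
Let $M(b,K)=\operatorname{diag}(a_i(1+b_iK_i))_{i\le d}$ with $a_i\ne0$. Suppose that each coordinate is a scalar model satisfying Assumptions~\ref{as:noise}--\ref{as:nd} on an interval $\cN_i$, with common constants. Then $C(d/\eta)^{(2s+1)/(2s)}$ samples suffice to minimize $J$ over $\prod_i\cN_i$ to expected accuracy $\eta$, with $C$ independent of $d$. The channels may be dependent, and the top exponent need not be simple.
\end{corollary}

\begin{proof}
Here $J(K)=\max_i(\log|a_i|+J_i(K_i))$, where $J_i$ is the cost of the $i$th scalar model. The excess of $J$ is therefore at most the sum of the $d$ scalar excesses. Apply Theorem~\ref{thm:main}(a) to every coordinate with accuracy $\eta/d$, using the same samples.
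\end{proof}

\subsection{The matching lower bound}

A \emph{learner} chooses inputs for $n$ transitions of the scalar plant, adaptively and possibly at random, and then returns a gain. Its output is a function of $B_1,\dots,B_n$ and of independent randomness. We use Le Cam's two-point method \cite[Ch.~2]{Tsy}, as suggested in \cite[Sect.~7.2]{Pan}. Write $J_\rho$ for the cost under the density $\rho$.

\begin{theorem}[local minimax rate]\label{thm:lower}
In the scalar model, let $s>1$ and let $\rho_0\in C^s([b_-,b_+])$ be a density. Suppose that $J_{\rho_0}$ satisfies Assumption~\ref{as:nd} on a compact interval $\cN\subset(-1/b_-,-1/b_+)$, with $K^*$ in the interior of $\cN$ and $\rho_0(-1/K^*)>0$. Let $\mathcal B_\varepsilon$ be the set of densities on $[b_-,b_+]$ within $C^s$ distance $\varepsilon$ of $\rho_0$. For every small $\varepsilon>0$ there are $c,C>0$ such that, for all large $n$,
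\[
c\,n^{-2s/(2s+1)}\le\inf_{\hat K}\sup_{\rho\in\mathcal B_\varepsilon}\E_\rho\Bigl[J_\rho(\hat K)-\min_\cN J_\rho\Bigr]\le C\,n^{-2s/(2s+1)} .
\]
The infimum is over learners with values in $\cN$. If $K^*$ is the unique global minimizer of $J_{\rho_0}$, the same bounds hold for learners with values in $\R$.
\end{theorem}

\begin{proof}
\emph{Step 1: uniformity and the upper bound.} Write $J_0=J_{\rho_0}$. For small $r_0$, Proposition~\ref{prop:scalar} gives $\|J_\rho-J_0\|_{C^2(\cN^+)}\le C\varepsilon$ on $\mathcal B_\varepsilon$, and Assumption~\ref{as:reg} holds there with a common $L$. Since $J_0''(K^*)\ge\mu$, there is an interval around $K^*$ on which $J_0''\ge3\mu/4$. For small $\varepsilon$, on this interval $J_\rho''\ge\mu/2$ and $J_\rho'$ has a zero $K_\rho=K^*+O(\varepsilon)$. On the rest of $\cN$,
\[
\frac{J_\rho'(K)}{K-K_\rho}=\frac{J_0'(K)}{K-K^*}+O(\varepsilon)\ge\frac\mu2 .
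\]
So Assumption~\ref{as:nd} holds on $\mathcal B_\varepsilon$ with constant $\mu/2$. Theorem~\ref{thm:main}(a) gives the upper bound.

\emph{Step 2: an odd perturbation at the pole.} Let $x_*=-1/K^*$. Take an odd, nonzero $\varphi\in C_c^\infty(-1,1)$ with $v\varphi(v)\ge0$, and put
\[
\rho_1(b)=\rho_0(b)+\varepsilon h^s\varphi\bigl((b-x_*)/h\bigr).
\]
After multiplying $\varphi$ by a small constant, $\rho_1\in\mathcal B_\varepsilon$ for all small $h$. Write $J_1=J_{\rho_1}$ and $x=-1/K$. Since $\int\varphi=0$,
\begin{equation}\label{eq:pert}
J_1(K)-J_0(K)=\varepsilon h^{s+1}\Phi\Bigl(\frac{x-x_*}h\Bigr),\qquad \Phi(y)=\int\varphi(v)\log|y-v|\,dv .
\end{equation}
The function $\Phi$ is smooth and bounded, and $\Phi'(0)=-\int\varphi(v)v^{-1}dv\ne0$. Hence $|J_1'(K^*)|\ge ch^s$. Since $J_1'$ is $L$-Lipschitz, $|K_{\rho_1}-K^*|\ge ch^s$. Put $R_i=J_i-\min_\cN J_i$. By Step~1, for all $K\in\cN$,
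\begin{equation}\label{eq:sep}
R_0(K)+R_1(K)\ge\frac\mu4\bigl[(K-K^*)^2+(K-K_{\rho_1})^2\bigr]\ge ch^{2s}.
\end{equation}

\emph{Step 3: testing.} Since $\rho_0(x_*)>0$,
\[
\mathrm{KL}(\rho_1^{\otimes n}\,\|\,\rho_0^{\otimes n})\le n\int\frac{(\rho_1-\rho_0)^2}{\rho_0}\le Cnh^{2s+1}.
\]
Choose $h=c_0n^{-1/(2s+1)}$ so that this is at most $1/2$. By Pinsker's inequality, the two laws of $\hat K$ are within $1/2$ in total variation. Integrating \eqref{eq:sep} against the minimum of these laws gives $\E_{\rho_0}R_0(\hat K)+\E_{\rho_1}R_1(\hat K)\ge ch^{2s}/2$. This is the lower bound.

Finally, suppose that $K^*$ is the unique global minimizer. The function $J_0$ is continuous and tends to infinity with $|K|$, so $R_0$ is bounded below by a positive constant outside $\cN$. By \eqref{eq:pert}, so is $R_1$ for small $h$. Then $R_0,R_1\ge0$ and $R_0+R_1\ge ch^{2s}$ on all of $\R$, and Step~3 applies unchanged.
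\end{proof}

The system $M(b,K)=\operatorname{diag}(1+bK,0,\dots,0)$ has the scalar cost and $\Lambda=-\infty$. So, under its assumptions, the exponent in Theorem~\ref{thm:main}(b) is optimal for every $d$.

\section{Conclusion}\label{sec:concl}

\subsection{Summary}

With an unknown $C^s$ density, scalar log-growth control has sample complexity $\Theta(\eta^{-(2s+1)/(2s)})$, and a one-pass policy-gradient method attains it. The same exponent holds for coupled vector systems with a regular cost and a simple top exponent. In both cases inequality \eqref{eq:poisson} takes the place of density estimation.

\subsection{Limitations and open questions}

\emph{(L1) Regularity of coupled systems.} For coupled systems, Assumption~\ref{as:reg} is derived from the density only under the spanning condition of Proposition~\ref{prop:vector}. In other cases it is a hypothesis on $J$, and Remark~\ref{rem:DH} shows that it can fail. Optima where $J$ is singular, or where the top exponent is multiple, are covered only for diagonal systems.

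\emph{(L2) The logarithm.} We do not know whether the factor $\log^2(1/\eta)$ is necessary for $d\ge2$. The lower bound there uses a decoupled system, and particular coupled systems may be easier.

\emph{(L3) Constants.} The algorithm uses $s$, $\mu$ and bounds on the other constants. For coupled systems only the exponent is shown to be independent of the dimension.

\appendix

\section{Proof of Proposition~\ref{prop:scalar}}\label{app:scalar}

For $K\ne0$,
\[
J(K)=\log|K|\int\rho+U(-1/K),\qquad U(x)=\int\rho(b)\log|x-b|\,db .
\]
For any bounded density, $U$ is continuous. Hence $J$ is continuous on $\R$ (continuity at $0$ is immediate) and tends to infinity with $|K|$. All bounds below are proportional to $\|\rho\|_\infty+\|\rho\|_{C^s(I)}$ and do not use the sign of $\rho$.

\emph{Step 1: two derivatives.} Use a smooth cutoff to write $\rho=\rho_a+\rho_b$, where $\rho_a\in C^s$ is supported inside $I$ and $\rho_b$ vanishes near all the poles $-1/K$, $K\in\cN^+$. The potential of $\rho_b$ is smooth near these poles. The first two derivatives of the potential of $\rho_a$ are
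\[
\int_0^\infty\frac{f(x-v)-f(x+v)}v\,dv,\qquad\text{with }f=\rho_a\text{ and }f=\rho_a'.
\]
Both choices of $f$ are H\"older continuous and compactly supported, so the integrals converge locally uniformly in $x$. This proves the $C^2$ bound, formula \eqref{eq:pv} and Assumption~\ref{as:reg}(a).

\emph{Step 2: polynomial approximation.} Fix $K\in\cN$, and put $x=-1/K$ and $x_t=-1/(K+t)$. There are $\tau,C_1>0$, independent of $K$, such that $[x-\tau,x+\tau]\subset I$ and $|x_t-x|\le C_1|t|$ for $|t|\le r_0$. We may assume $2C_1h\le\tau$, since for larger $h$ the claim follows from the boundedness of $J$.

Let $f$ be the Taylor polynomial of $\rho$ at $x$ of degree $\lceil s\rceil-1$, so that $|\rho(b)-f(b)|\le C|b-x|^s$ on $I$. Split $\rho$ into three parts:
\[
f\mathbf 1_{|b-x|\le\tau}+\rho\mathbf 1_{|b-x|>\tau},\qquad
(\rho-f)\mathbf 1_{|b-x|\le2C_1h},\qquad
(\rho-f)\mathbf 1_{2C_1h<|b-x|\le\tau}.
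\]
Consider the contribution of each part to $J(K+t)$ for $|t|\le h$.

The first contribution has bounded derivatives of every order in $t$. Indeed, the integral of a polynomial against $\log|b-x_t|$ over $[x-\tau,x+\tau]$ is explicit, and it is singular only when $x_t$ is an endpoint. Here $|x_t-x|\le\tau/2$. So this contribution is within $Ch^{q+1}\le Ch^{s+1}$ of its Taylor polynomial of degree $q$.

For the second, write
\[
\log|1+b(K+t)|=\log h+\log|K+t|+\log(|b-x_t|/h).
\]
The term $\log h$ contributes a constant independent of $t$. The other two terms contribute $O(h^{s+1})$.

For the third, $|b-x_t|\ge|b-x|/2$. Since $q>s$, its derivative of order $q+1$ in $t$ is at most
\[
C\int_{2C_1h}^\infty v^{s-q-1}dv\le Ch^{s-q}.
\]
So it too is within $Ch^{s+1}$ of its Taylor polynomial of degree $q$. \qed

\section{Proof of Proposition~\ref{prop:vector}}\label{app:vector}

We perturb the Poisson equation of the Markov chain of directions. Let $\mathcal C$ be the space of even continuous functions on the unit sphere, extended to $\R^d\setminus\{0\}$ by $f(y)=f(y/|y|)$. By compactness of the sphere, the spanning condition holds for all $K$ near $K_0$.

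\emph{Step 1: the transition density.} For a unit vector $x$, the map $b\mapsto M(b,K)x$ is an affine surjection onto $\R^d$. Locally in $(x,K)$, we can solve for $d$ of the coordinates of $b$ and integrate out the others. This shows that $M(B,K)x$ has a density $k(y,x,K)$ that is jointly $C^s$ and vanishes for large $|y|$. Likewise, the image of the vector measure $\partial_eM(b,K)x\,\rho(b)\,db$ has a density $v(y,x,K)$ with the same two properties. Differentiating $\E f(M(B,K)x)$ for a test function $f$ shows that $\partial_ek=-\operatorname{div}_yv$.

Define
\[
\mathcal P_Kf(x)=\int f(y)\,k(y,x,K)\,dy,\qquad c_K(x)=\int\log|y|\,k(y,x,K)\,dy .
\]
Each $\mathcal P_K$ is compact on $\mathcal C$ by the Arzel\`a--Ascoli theorem. The maps $K\mapsto\mathcal P_K$ and $K\mapsto c_K$ are $C^s$ in norm.

\emph{Step 2: fixed points are constant.} Let $\mathcal P_{K_0}f=f$, and let $x,x'$ be unit vectors. Let $Y,Y'$ be their images after one step, independent of $P_T=P_T(K_0)$. Then $f(x)-f(x')=\E[f(P_TY)-f(P_TY')]$.

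Since $\Lambda(K_0)<2J(K_0)$, the subadditive ergodic theorem gives $(\sigma_2/\sigma_1)(P_T)\to0$ almost surely. The vectors $Y,Y'$ have bounded, compactly supported densities. Their components along the top right singular vector of $P_T$ are therefore bounded away from zero in probability. So the angle between the lines through $P_TY$ and $P_TY'$ tends to zero in probability, and $f(x)=f(x')$.

\emph{Step 3: $s$ derivatives.} Fix a unit vector $x_0$, and consider the map
\begin{equation}\label{eq:fred}
(V,\lambda)\mapsto V-\mathcal P_KV+\lambda,\qquad\{V\in\mathcal C:V(x_0)=0\}\times\R\to\mathcal C .
\end{equation}
If we identify $(V,\lambda)$ with $V+\lambda\in\mathcal C$, this is a compact perturbation of the identity. It is injective at $K_0$. Indeed, for an element of the kernel, evaluation at a maximum and at a minimum of $V$ gives $\lambda=0$, and then Step~2 gives $V=0$. So \eqref{eq:fred} is invertible for $K$ near $K_0$, and the preimage $(V_K,\lambda_K)$ of $c_K$ is $C^s$ in $K$.

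Telescoping gives $\E\log|P_T(K)x|=T\lambda_K+O(1)$, uniformly in unit vectors $x$. For any nonzero matrix $P$, the average of $\log|Px|$ over the sphere is $\log\|P\|+O(1)$. Hence $\lambda_K=J(K)$.

\emph{Step 4: one more derivative.} Put $F_K(y)=\log|y|+V_K(y)$. The equation
\[
V_K(x)+J(K)=\int F_K(y)\,k(y,x,K)\,dy
\]
shows that $V$ is jointly $C^s$ in $(x,K)$. Thus $|\nabla_y\partial_K^\alpha F_K(y)|\le C/|y|$ for $|\alpha|\le s-1$. This bound is locally integrable because $d\ge2$, which justifies integration by parts in $y$. Differentiating the equation shows that $(\partial_eV_K,\partial_eJ(K))$ is the preimage under \eqref{eq:fred} of
\[
g_K(x)=\int\nabla_yF_K(y)\cdot v(y,x,K)\,dy .
\]

It remains to show that $K\mapsto g_K\in\mathcal C$ is $C^s$. Its derivatives of order $s-1$ are sums of terms
\[
\int\nabla_y\partial^\alpha F_{K'}\cdot\partial^\beta v(y,x,K'')\,dy
=-\int\partial^\alpha F_{K'}\,\operatorname{div}_y\partial^\beta v(y,x,K'')\,dy,
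\]
evaluated at $K'=K''=K$. Here $\partial^\alpha,\partial^\beta$ act on the gain, and $|\alpha|+|\beta|=s-1$. The left side has a continuous derivative in $K''$, and the right side has a continuous derivative in $K'$. So each term is $C^1$, and $g_K$ is $C^s$. Hence $\partial_eJ$ is $C^s$ for every $e$. \qed

\begin{remark}[a coupled example with singular closed loops]
Let $M=I+KB$ with $K\in\R$ and $B=I+\sigma\Xi$, so that $m=d^2$. Let the random matrix $\Xi$ have a smooth, compactly supported density that depends only on $\|\Xi\|$ and is positive at $0$. The law of $|Mx|$ is then the same for all unit vectors $x$. With $t=(1+K)/(\sigma K)$,
\[
J=\log\sigma-\log|1-\sigma t|+\phi(t),\qquad\phi(t)=\E\log|tx+\Xi x| .
\]
The function $\phi$ is the restriction to a line of a smooth radial function whose Laplacian at the origin is positive. So $\phi'(0)=0<\phi''(0)$, and for small $\sigma$ the cost has a non-degenerate local minimum near $t=0$.

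At this minimum the spanning condition holds, and the support of $M$ contains a neighborhood of the zero matrix. The law of $M$ is therefore strongly irreducible and contracting. For almost surely invertible bounded matrices, these two properties imply that the top exponent is simple (the Guivarc'h--Raugi theorem \cite[Ch.~III]{BL}). Thus Assumptions~\ref{as:noise}--\ref{as:gap} all hold.
\end{remark}

\end{document}
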